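# A Short Derivation of the Dynamics of Random Sequential Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary and rigorous derivation of the dynamical mean-field equations and the de Almeida–Thouless (AT) criterion that Çakmak, Lu and Opper obtained for random sequential VAMP with a rotation invariant covariance and a mismatched teacher. We run the algorithm on scalar random variables, take $N$ independent copies, and construct the Haar matrix from these copies by Gram–Schmidt orthogonalization. The only limit theorem needed is the law of large numbers. Two of the original statements, the absence of memory and the exact convergence rate, are false without a further hypothesis. We prove them with such a hypothesis and give counterexamples without it. The main conclusion, that a replica symmetric fixed point beyond the AT line cannot be reached, is proved for every update probability and without these hypotheses.

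## 1 Introduction

For message passing on a large random model, the trajectory of one node can often be described by a scalar stochastic process. This is well understood when all nodes are updated in parallel [2–7]. Çakmak, Lu and Opper [1] studied a version of vector approximate message passing (VAMP) in which each node is updated with probability $\eta$ per step, and in which the student's likelihood may differ from the teacher's. Their derivation uses a path integral, a saddle-point calculation from an earlier paper, and series in free cumulants. We replace it by a self-contained proof, which addresses two questions.

1. **What is the single-node dynamics?** It is the algorithm itself, run on random variables, with the Haar matrix replaced by an explicit isometry (Theorem 1). The Gaussian law and the order parameters of [1] follow by one integration by parts (Theorem 2).

2. **When does it converge?** One concave function of one variable gives both the AT criterion and the rate $\mu$ of [1] (Theorem 3).

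Apart from small corrections noted where they occur, two statements of [1] cannot be proved as printed, because they are false (Section 5).

- *Absence of memory.* The appendix of [1] takes the nonlinearity to be divergence-free separately for each last update time. The printed algorithm ensures this only on average over those times. With the separate normalization, we prove the Gaussian equations for every $\eta$ and every start. For the printed algorithm, we prove them for parallel updates and for stationary starts. Theorem 1 gives its exact dynamics in all other cases.
- *The rate.* The calculation of $\mu$ in [1] leaves out the relaxation of the one-time order parameters. We prove that $\mu$ is the exact rate when these are stationary, and a lower bound on the mean-square rate for every start.

Rigorous analyses for Haar matrices usually condition on the past iterates [5–7], following Bolthausen [2], or expand in diagrams [8]. The closest works to ours are Lu's Householder dice [9], its Gram–Schmidt form [10], and Reeves' coupling for Gaussian matrices [11]. In [9, 10] the actual iterates are orthogonalized, and [10] controls the resulting dependent vectors by concentration estimates. Reeves orthogonalizes the comparison process instead. We use that idea for Haar matrices, together with the classical column-by-column construction of Haar measure [12]. The vectors we orthogonalize then have independent entries and are already almost orthonormal. We therefore need no inverse covariance matrices, nondegeneracy conditions, concentration inequalities or cumulants. Unlike [10, 11], we obtain no finite-$N$ error bounds.

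Several other ingredients are known. Random matrices are treated as operators on limiting random variables in [13]. The trace-free and divergence-free mechanism is that of [4, 5]. Partial updates with Gaussian matrices are analyzed in [14]. The concave function of Appendix B comes from [2], and its sequential recursion for a stationary start from [15]. Our bound for arbitrary starts is modelled on lower bounds for first-order methods [16].

Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The theorems are proved in the appendices.

## 2 The latent Gaussian model

The student infers $\boldsymbol\theta\in\mathbb R^N$ from the posterior

$$p(\boldsymbol\theta\mid\mathbf y,\mathbf K)\propto\mathcal N(\boldsymbol\theta\mid\mathbf 0,\mathbf K)\prod_{i\le N}p(y_i\mid\theta_i).\tag{1}$$

The likelihood enters the algorithm through

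$$m_\nu(\gamma,y)=\partial_\gamma\ln\int p(y\mid\theta)\,e^{-\nu\theta^2/2+\gamma\theta}\,d\theta\qquad(\nu>0)\tag{2}$$

and $m'_\nu=\partial_\gamma m_\nu$. The latter is a variance, so it is positive. No regularity conditions are listed in [1]. We use the following.

**(A1)** $\mathbf K=\mathbf O\mathbf D\mathbf O^\top$, with $\mathbf O$ Haar orthogonal. The eigenvalues $D_{ii}$ lie in $[0,d]$, and their empirical law converges to that of a nonconstant variable $D$ with mean $q$. We take $\mathbf D$ deterministic; a random spectrum is handled by conditioning on it.

**(A2)** The teacher draws $\boldsymbol\theta=\mathbf O\mathbf D^{1/2}\mathbf w$, with $\mathbf w$ standard Gaussian. Its likelihood $p_0$ is realized as $y_i=h(\theta_i,n_i)$, with i.i.d. square-integrable noise $n_i$. Labels and noise may be vectors. The function $h$ has at most linear growth and is continuous at almost every $(\theta,n)$ when $\theta\sim\mathcal N(0,q)$.

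**(A3)** $m$ and $m'$ are continuous in $(\nu,\gamma,y)$. Locally uniformly in $\nu$, $m'$ is bounded and $m$ has at most linear growth in $(\gamma,y)$.

These conditions cover both matrix ensembles of [1] and its perceptron models, with or without noise.

## 3 The sequential VAMP algorithm

Start from $\nu_0>0$ and $\boldsymbol\gamma^0=\hat B_0\boldsymbol\theta+\sqrt{C_0}\,\mathbf u$, where $\mathbf u$ is an independent standard Gaussian vector. The start used in [1] has $\hat B_0=0$. For $t\ge1$, set

$$\tilde{\boldsymbol\gamma}^t=m_{\nu_{t-1}}(\boldsymbol\gamma^{t-1},\mathbf y)/\chi_t-\boldsymbol\gamma^{t-1},\tag{3a}$$

$$\boldsymbol\phi^t=\mathbf O\,A_t(\mathbf D)\,\mathbf O^\top\tilde{\boldsymbol\gamma}^t,\tag{3b}$$

$$\gamma_i^t=\gamma_i^{t-1}+p_i^t\,(\phi_i^t-\gamma_i^{t-1}).\tag{3c}$$

The $p_i^t$ are independent Bernoulli variables with fixed mean $\eta\in(0,1]$. With $\langle\cdot\rangle$ denoting the average over $i$, the remaining quantities are

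$$\begin{gathered}\chi_t=\langle m'_{\nu_{t-1}}(\gamma_i^{t-1},y_i)\rangle,\qquad\lambda_t=\frac1{\chi_t}-\nu_{t-1},\qquad M_t(x)=\frac{x}{1+\lambda_tx},\\ \tau_t=\langle M_t(D_{ii})\rangle,\qquad\nu_t=\frac1{\tau_t}-\lambda_t,\qquad A_t=\frac{M_t}{\tau_t}-1.\end{gathered}\tag{4}$$

Let $S_t$ be a node's last update time up to $t$, with $S_t=0$ if there is none, and put $\phi^0=\gamma^0$. Then

$$\gamma^t=\phi^{S_t},\qquad\pi_{t,s}:=\Pr(S_t=s)=\begin{cases}(1-\eta)^t,&s=0,\\ \eta(1-\eta)^{t-s},&1\le s\le t.\end{cases}\tag{5}$$

We call (3)–(4), the algorithm printed in [1], the *pooled* version. The *grouped* version changes only the denominator in (3a). A node with $S_{t-1}=s$ uses $\chi_{t,s}$, the average of $m'$ over the nodes with that same last update time. The two versions coincide when $\eta=1$.

## 4 The single-node equations

We use two probability spaces, and write $\|X\|^2=\mathbb E X^2$ on both.

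- The *site space* carries independent variables $u,n,p^1,p^2,\dots$ and $Z_0,Z_1,\dots$
- The *spectral space* carries independent variables $D,w$ and $W_1,W_2,\dots$

Here $u,w,Z_t,W_t$ are standard Gaussian. Put $\theta=\sqrt q\,Z_0$, $y=h(\theta,n)$ and $\gamma^0=\hat B_0\theta+\sqrt{C_0}\,u$.

The *effective process* is (3)–(4) run on these variables. Averages become expectations, and group averages become expectations given $S_{t-1}=s$. Writing $A_t$ for $A_t(D)$, step (3b) becomes

$$\phi^t=\mathcal O\,A_t\,\mathcal O^{-1}\tilde\gamma^t.\tag{6}$$

The linear map $\mathcal O$ takes spectral variables to site variables. Initially it is defined only by $\mathcal O(\sqrt D\,w)=\theta$. At time $t$ it is extended as follows.

1. If $\tilde\gamma^t$ is outside the current range, let $F$ be its normalized component orthogonal to that range, and set $\mathcal OW_t=F$.
2. If $A_t\mathcal O^{-1}\tilde\gamma^t$ is outside the current domain, let $E$ be its normalized component orthogonal to that domain, and set $\mathcal OE=Z_t$.

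Any $W_t$ or $Z_t$ that is not needed is discarded. A fresh Gaussian is orthogonal to all earlier variables on its space, so $\mathcal O$ is an isometry. We extend it to the closure of its domain.

We assume that the linear step is well posed, meaning $1+\lambda_td>0$ in the effective process. This implies $\tau_t,\nu_t>0$. It is automatic for log-concave student likelihoods, where $m'_\nu\le1/\nu$ and hence $\lambda_t\ge0$.

**Theorem 1 (decoupling).** *Fix $T$ and either version of the algorithm. The model can be coupled with $N$ independent copies of the effective process so that*

$$\frac1N\sum_{i\le N}\big|x_i-[x]_i\big|^2\to0\quad\text{in probability}$$

*for each $x\in\{\theta,y,\tilde\gamma^t,\phi^t,\gamma^t:t\le T\}$. Here $x_i$ is the value at node $i$, and $[x]_i$ is the value in copy $i$. The scalars in (4) converge in probability to their effective values.*

Let $\mathcal G$ and $\mathcal G'$ be the closed linear spans of the $Z_t$ and of the $W_t$. The construction pairs an orthonormal basis of the domain with one of the range. Each pair is of exactly one of two types: its site member is some $Z_t$, or its spectral member is some $W_t$. Hence, for $U$ in the domain,

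$$\mathcal OU\in\mathcal G\iff U\perp\mathcal G',\qquad\mathcal OU\perp\mathcal G\iff U\in\mathcal G'.\tag{7}$$

This replaces the response calculation of [1].

Call the start *stationary* if $\nu_1=\nu_0$ and $(\theta,y,\phi^1)$ has the law of $(\theta,y,\gamma^0)$.

**Theorem 2 (absence of memory).** *Suppose that the version is grouped, or that $\eta=1$, or that the start is stationary. Then*

$$(\theta,y,\phi^{1:T})\sim\mathcal N(\theta\mid0,q)\,p_0(y\mid\theta)\,\mathcal N(\phi^{1:T}\mid\theta\hat B,C),\tag{8}$$

*independently of $u$ and the $p^t$. With $b_t=\mathbb E[\theta\tilde\gamma^t]/q$,*

$$\begin{aligned}\hat B_t&=b_t\,\mathbb E[DA_t]/q,\\ C_{ts}+q\hat B_t\hat B_s&=b_tb_s\,\mathbb E[DA_tA_s]+\mathbb E[A_tA_s]\big(\mathbb E[\tilde\gamma^t\tilde\gamma^s]-qb_tb_s\big).\end{aligned}\tag{9}$$

To recover the notation of [1], let $\mathrm G(z)=\mathbb E[D/(zD-1)]$ and $\mathrm R(\omega)=\mathrm G^{-1}(\omega)-1/\omega$. Appendix A.3 shows that (9) is equivalent to

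$$\hat B_t=\frac{\tau_t\zeta_t\,\mathbb E[\theta\tilde\gamma^t]}{1-q\tau_t\zeta_t},\qquad C_{ts}=\frac{\mathcal D_{ts}+Q_{ts}\big(q\hat B_t\hat B_s+\hat B_t\mathbb E[\theta\tilde\gamma^s]+\hat B_s\mathbb E[\theta\tilde\gamma^t]+\mathbb E[\tilde\gamma^t\tilde\gamma^s]\big)}{1-Q_{ts}},\tag{10}$$

where, reading $0/0$ by continuity,

$$\zeta_t=\frac{\mathrm R(-\tau_t)-1/q}{q-\tau_t},\qquad Q_{ts}=\tau_t\tau_s\frac{\mathrm R(-\tau_s)-\mathrm R(-\tau_t)}{\tau_t-\tau_s},\qquad\mathcal D_{ts}=\frac{\hat B_t\hat B_s}{\zeta_t\zeta_s}\,\frac{\zeta_t-\zeta_s}{\tau_t-\tau_s}.$$

The recursion closes through (5). Let $s\le t$. Given $S_s$, the time $S_t$ equals $S_s$ with probability $(1-\eta)^{t-s}$, and equals $r\in(s,t]$ with probability $\pi_{t,r}$. Every two-time expectation is therefore a finite mixture of expectations over $\theta$, $y$ and two Gaussian fields. (The recursion for $\mathbb E[\gamma^t\gamma^s]$ printed in [1] omits this dependence between $S_s$ and $S_t$.)

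### 4.1 Fixed points

By Theorem 1, $\|\gamma^t-\gamma^s\|^2$ is the large-$N$ mean squared distance between two iterates. We say that the process *converges to a replica symmetric fixed point* if:

- the scalars in (4) converge, with $1+\lambda^\star d>0$;
- $\gamma^t$ converges in mean square to some $\gamma^\star\in\mathcal G$.

This is the Gaussian limit considered in [1]. In the cases of Theorem 2, every mean-square limit lies in $\mathcal G$, because $\phi^t\in\mathcal G$ and $\eta\|\phi^t-\gamma^{t-1}\|^2=\|\gamma^t-\gamma^{t-1}\|^2$.

Write $\gamma^\star\mid\theta\sim\mathcal N(\hat B^\star\theta,C^\star)$, and let $m,m'$ be evaluated at $(\nu^\star,\gamma^\star,y)$. By (4), $\tau^\star=\chi^\star=\mathbb E m'$. We have $m=\chi^\star(\gamma^\star+\tilde\gamma^\star)$, and Gaussian integration by parts gives $\mathbb E[\gamma^\star\tilde\gamma^\star]=\hat B^\star\mathbb E[\theta\tilde\gamma^\star]$. With $\mathrm R'=\mathrm R'(-\chi^\star)$, the stationary form of (4) and (10) is thus

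$$\nu^\star=\mathrm R(-\chi^\star),\qquad\hat B^\star=\zeta^\star\mathbb E[\theta m],\qquad C^\star=\mathrm R'\,\mathbb E[m^2]+\frac{\zeta^\star-\mathrm R'}{q-\chi^\star}\,\mathbb E[\theta m]^2.\tag{11}$$

These are the fixed-point equations of [1]. Their solutions give the stationary starts.

### 4.2 The convergence rate and the AT criterion

For a fixed point, define

$$\mu=1-\eta\,\frac{1-\mathrm R'\,\mathbb E[(m')^2]}{1-(\chi^\star)^2\,\mathrm R'}.\tag{12}$$

The denominator is positive by (A.4) below. So, for every $\eta$, the inequality $\mu>1$ is equivalent to

$$\mathrm R'\,\mathbb E[(m')^2]>1,\tag{13}$$

which is the AT instability condition of the static model [1, 17]. As in [1], put $\Delta_t=\mathbb E[(\gamma^\star)^2]-\mathbb E[\gamma^\star\gamma^t]$.

**Theorem 3 (AT criterion).** *Consider a fixed point with $C^\star>0$.*

*(i) Suppose that either version, from any start, converges to this replica symmetric fixed point. Then $\mu\le1$ and*

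$$\liminf_{t\to\infty}\|\gamma^t-\gamma^\star\|^{2/t}\ge\mu.$$

*In particular, under (13) such convergence is impossible for every $\eta$.*

*(ii) From the stationary start, the process converges if $\mu<1$. It also converges if $\mu=1$ and $m_{\nu^\star}(\cdot,y)$ is not almost surely affine. In both cases*

$$\lim_{t\to\infty}\Delta_t/\Delta_{t-1}=\mu.$$

*For $\mu=0$, this is to be read as $\Delta_t=0$ for $t\ge1$.*

Thus the AT line itself, which [1] counts as divergent, belongs to the convergent side for non-Gaussian likelihoods.

## 5 Two solvable examples

Both examples use the random start $\gamma^0=u$ of [1].

**The pooled version has memory.** Let $0<\eta<1$. As in the first experiment of [1], the student has the step likelihood $p(y\mid\theta)=\mathbf 1\{y\theta>0\}$, and the labels are fair signs independent of $\theta$. Let $D=1/\varepsilon$ with probability $1-\varepsilon^2$, and $D=0$ otherwise.

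Then $b_1=b_2=0$, and $A_t=A=D/q-1$ with $\mathbb EA^2=\varepsilon^2/(1-\varepsilon^2)$. Neither $\tilde\gamma^1$ nor $\lambda_1$ depends on $\varepsilon$. As $\varepsilon\to0$,

$$\nu_1=\frac{\varepsilon+\lambda_1\varepsilon^2}{1-\varepsilon^2}\sim\varepsilon,\qquad\|\phi^1\|^2=\mathbb E[A^2]\,\|\tilde\gamma^1\|^2=O(\varepsilon^2).$$

We have $\nu m'_\nu(\gamma,y)=v(y\gamma/\sqrt\nu)$, where $v(x)$ is the variance of $\mathcal N(x,1)$ conditioned to be positive. Since $v(-\infty)=0$, $v(0)=1-2/\pi$ and $v(+\infty)=1$,

$$\nu_1\chi_{2,0}\to\tfrac12,\qquad\nu_1\chi_{2,1}\to1-\tfrac2\pi.$$

As $\chi_2=(1-\eta)\chi_{2,0}+\eta\chi_{2,1}$, the number $\kappa=\eta(\chi_{2,1}/\chi_2-1)$ is nonzero for small $\varepsilon$.

By (A.3) below, $\tilde\gamma^1\perp\mathcal G$, and the projection of $\tilde\gamma^2$ on $\mathcal G$ is $\kappa\phi^1$. By (7), $\mathcal O^{-1}\tilde\gamma^2=\xi_2+\kappa A\xi_1$, where $\xi_1=\mathcal O^{-1}\tilde\gamma^1$ and $\xi_2$ lie in $\mathcal G'$. After multiplication by $A$, its projection on $\mathcal G'$ is $\kappa\,\mathbb E[A^2]\,\xi_1$. Hence

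$$\phi^2-\kappa\,\mathbb E[A^2]\,\tilde\gamma^1\in\mathcal G.$$

Now $y\perp\mathcal G$, and $\mathbb E[y\tilde\gamma^1]>0$ because $ym>0$. So $\mathbb E[y\phi^2]\ne0$, whereas (8) would make it zero.

**The rate need not equal $\mu$.** Let $\eta=1$ and let $D$ be uniform on $\{0,1\}$, so that $A_t=2D-1$. A label is a pair $(x,a)$. The student reads $x$ as a Gaussian observation of $\theta$ with precision $a$, so $m_\nu=(\gamma+ax)/(\nu+a)$. The teacher supplies $x=\theta$ and $a=4/(1+J)-3$. Here $J=\varepsilon$ if $|\theta|$ exceeds its median and $J=-\varepsilon$ otherwise, with $\varepsilon$ small.

From $\nu_0=3$, we get $(\chi_t,\lambda_t,\tau_t,\nu_t)=(\frac14,1,\frac14,3)$ for all $t$, and

$$\tilde\gamma^{t+1}=J\gamma^t+(1-3J)\theta.$$

Since $A_t^2=1$, step (6) preserves inner products. The iteration therefore contracts by the factor $\varepsilon$ and converges, and (12) gives $\mu=\varepsilon^2$.

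Let $\beta=\mathbb E[\theta^2J]/q$, which is a fixed positive multiple of $\varepsilon$. By (9), $\hat B_{t+1}=\beta\hat B_t+1-3\beta$. Thus $\hat B^\star-\hat B_t=\beta^t\hat B^\star$ with $\hat B^\star>0$, and

$$\Delta_{t+1}=\mathbb E\big[(J\gamma^\star+(1-3J)\theta)\,J(\gamma^\star-\gamma^t)\big]=\varepsilon^2\Delta_t+q(\beta-3\varepsilon^2)\hat B^\star\beta^t.$$

For small $\varepsilon$, it follows that $\Delta_t/\Delta_{t-1}\to\beta>\mu$.

## 6 Summary and discussion

Independent copies of the effective process supply two almost orthonormal frames, and a uniformly chosen orthogonal map from one to the other is exactly Haar. This proves decoupling. Property (7) then determines whether memory is present. The AT obstruction of [1] holds even when it is.

Our results take $N\to\infty$ at fixed $\eta$, before $t\to\infty$. They do not cover $\eta=1/N$ over order $N$ steps, and they do not exclude non-Gaussian limits of the pooled version. Global convergence from a nonstationary start, raised as a question in [1], is not settled here.

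## Appendix A. The coupling analysis

### A.1 Proof of Theorem 1

Take $N$ independent copies of the basic variables of both spaces, except that $D$ has the value $D_{ii}$ in copy $i$. For a variable $X$, let $[X]$ be the vector of its $N$ values. Write $\mathbf a\simeq\mathbf b$ if $|\mathbf a-\mathbf b|^2/N\to0$ in probability. For two variables of the construction on the same space,

$$N^{-1}[X]^\top[X']\to\mathbb E[XX']\quad\text{in probability}.\tag{A.1}$$

On the site space this is the law of large numbers. On the spectral space it follows from Chebyshev's inequality and (A1), since each variable is a combination of $w,W_1,\dots,W_T$ with coefficients continuous in $D\in[0,d]$.

**The matrix.** List the pairs of unit vectors that define $\mathcal O$ up to time $T$, in order of creation:

$$\mathcal OE_k=F_k,\qquad k=1,\dots,K\le2T+1,\qquad(E_1,F_1)=(\sqrt{D/q}\,w,\ Z_0).$$

In each pair, one member is a fresh Gaussian. The other is a function of $D,w,u,n$, the $p^t$, and the Gaussians of earlier pairs.

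For $N>K$, apply Gram–Schmidt to $[E_1],\dots,[E_K]$ and to $[F_1],\dots,[F_K]$. Call the resulting orthonormal lists $(\mathbf e_k)$ and $(\mathbf f_k)$. If a residual vanishes, use instead the first coordinate vector outside the current span. Given all the copies, draw $\mathbf O$ uniformly among the orthogonal matrices with

$$\mathbf O\mathbf e_k=\mathbf f_k\qquad(k\le K).$$

By (A.1), both normalized Gram matrices tend to the identity. Hence $\sqrt N\mathbf e_k\simeq[E_k]$ and $\sqrt N\mathbf f_k\simeq[F_k]$. By linearity, for every $U$ in the domain at time $T$,

$$\mathbf O[U]\simeq[\mathcal OU],\qquad\text{equivalently}\qquad\mathbf O^\top[\mathcal OU]\simeq[U].\tag{A.2}$$

**Lemma 1.** *$\mathbf O$ is Haar distributed and independent of $[w],[u],[n]$ and the $[p^t]$.*

*Proof.* Let $\mathcal H_k$ be generated by these vectors and by the fresh Gaussian vectors of the first $k$ pairs. We show by downward induction that, given $\mathcal H_k$, the matrix $\mathbf O$ is uniform subject to its first $k$ constraints. The case $k=K$ is the definition, and the case $k=0$ is the lemma.

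Assume the claim for $k$. Suppose that $F_k$ is the fresh Gaussian; otherwise argue with $\mathbf O^\top$. Given $\mathcal H_{k-1}$, the vectors $\mathbf e_1,\dots,\mathbf e_k$ and $\mathbf f_1,\dots,\mathbf f_{k-1}$ are fixed. The vector $\mathbf f_k$ is the normalized projection of an independent Gaussian vector, so it is uniform on the unit sphere orthogonal to $\mathbf f_1,\dots,\mathbf f_{k-1}$.

Thus $\mathbf O$ is obtained by choosing the image of $\mathbf e_k$ uniformly, and then the rest uniformly. Its conditional law is invariant under left multiplication by every orthogonal matrix fixing $\mathbf f_1,\dots,\mathbf f_{k-1}$. This is the claim for $k-1$. ∎

So $\mathbf O$, $\mathbf w=[w]$, $\mathbf u=[u]$, $[n]$ and the $[p^t]$ form an exact instance of the model. It remains to pass $\simeq$ through the nonlinearities.

**Lemma 2.** *Let $X$ be a square-integrable vector of site variables. Suppose that $\mathbf x\simeq[X]$ and that $\hat a\to a$ in probability. Let $g$ be almost surely continuous at $(a,X)$, with $|g(a',x)|\le c(1+|x|)$ for $a'$ near $a$. Then $g(\hat a,\mathbf x)\simeq[g(a,X)]$.*

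*Proof.* Let $\omega_\delta(x)$ be the supremum of $|g(a',x')-g(a,x)|$ over $|a'-a|<\delta$ and $|x'-x|<\delta$. For small $\delta$, $|a'-a|<\delta$, and all $x'$ and $L>0$,

$$|g(a',x')-g(a,x)|\le\omega_\delta(x)+2c(1+|x|)\mathbf 1_{\{|x|>L\}}+c\Big(1+\frac{2+2L}{\delta}\Big)|x'-x|.$$

Put $x=[X]_i$ and $x'=x_i$, and take the root mean square over $i$. The last term tends to zero. The first two converge to their $L^2$ norms by the law of large numbers. These norms vanish as $\delta\to0$ and $L\to\infty$, by dominated convergence. ∎

**The iterates.** By (A.2), $\boldsymbol\theta=\mathbf O[\sqrt D\,w]\simeq[\theta]$. Hence $\boldsymbol\gamma^0\simeq[\gamma^0]$, and $\mathbf y\simeq[y]$ by Lemma 2.

Mark the finite-$N$ quantities of (4) with hats. Suppose that $\boldsymbol\gamma^{t-1}\simeq[\gamma^{t-1}]$ and $\hat\nu_{t-1}\to\nu_{t-1}$, and apply Lemma 2 to $m$ and $m'$. The average of $m'$ converges. So do its group averages, since the groups depend only on the $[p^s]$ and each possible group has a positive limiting fraction. Hence the scalars at time $t$ converge, $\hat A_t\to A_t$ uniformly on $[0,d]$, and $\tilde{\boldsymbol\gamma}^t\simeq[\tilde\gamma^t]$.

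Matrices of bounded operator norm preserve $\simeq$. Two uses of (A.2) therefore give

$$\boldsymbol\phi^t\simeq\mathbf OA_t(\mathbf D)\mathbf O^\top[\tilde\gamma^t]\simeq\mathbf O\,[A_t\mathcal O^{-1}\tilde\gamma^t]\simeq[\phi^t].$$

Finally, (3c) gives $\boldsymbol\gamma^t\simeq[\gamma^t]$, which completes the induction. ∎

### A.2 Proof of Theorem 2

Suppose that $\phi^1,\dots,\phi^{t-1}\in\mathcal G$. These fields, together with $\theta,y,\phi^0$, are then independent of the update times. Take $Z\in\mathcal G$ with $Z\perp\theta$. Condition on $\theta,y,S_{t-1}$ and integrate by parts. In the pooled version this gives

$$\mathbb E[Z\tilde\gamma^t]=\sum_{s=1}^{t-1}\pi_{t-1,s}\,\mathbb E[Z\phi^s]\Big(\frac{\chi_{t,s}}{\chi_t}-1\Big),\qquad\chi_{t,s}=\mathbb E\,m'_{\nu_{t-1}}(\phi^s,y).\tag{A.3}$$

The sum vanishes in each of the three cases.

- In the grouped version, the denominator $\chi_t$ is replaced by $\chi_{t,s}$.
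- If $\eta=1$, only $s=t-1$ occurs, and $\chi_{t,t-1}=\chi_t$.
- For a stationary start, add to the induction hypothesis that $\nu_s$ and the law of $(\theta,y,\phi^s)$ are the same for all $s<t$. Then $\chi_{t,s}=\chi_t$.

Thus $\tilde\gamma^t-b_t\theta\perp\mathcal G$. By (7), $\xi_t=\mathcal O^{-1}(\tilde\gamma^t-b_t\theta)$ lies in $\mathcal G'$, so it is centred and independent of $(D,w)$. By (6),

$$\mathcal O^{-1}\phi^t=A_t\,(b_t\sqrt D\,w+\xi_t).$$

The right side is orthogonal to $\mathcal G'$ because $\mathbb EA_t=0$. So $\phi^t\in\mathcal G$ by (7), which proves (8).

Since $\mathcal O$ is an isometry, the same display gives

$$\mathbb E[\theta\phi^t]=b_t\mathbb E[DA_t],\qquad\mathbb E[\phi^t\phi^s]=b_tb_s\mathbb E[DA_tA_s]+\mathbb E[A_tA_s]\,\mathbb E[\xi_t\xi_s],$$

with $\mathbb E[\xi_t\xi_s]=\mathbb E[\tilde\gamma^t\tilde\gamma^s]-qb_tb_s$. This is (9).

For a stationary start, $(\theta,y,\gamma^{t-1})$ has the law of $(\theta,y,\gamma^0)$ by (5). So $(\nu_t,\hat B_t,C_{tt})=(\nu_1,\hat B_1,C_{11})$, which propagates the added hypothesis. ∎

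### A.3 Computation of the R-transform form

This step only translates notation. Since $\mathrm G(-\lambda_t)=-\tau_t$, we have $\mathrm R(-\tau_t)=1/\tau_t-\lambda_t$. Put

$$k_{ts}=\frac{\mathbb E[M_tM_s]}{\tau_t\tau_s}=1+\mathbb E[A_tA_s],\qquad\alpha_t=\frac{\mathbb E[DM_t]}{q\tau_t}=1+\frac{\mathbb E[DA_t]}q.$$

Taking expectations in $M_t-M_s=(\lambda_s-\lambda_t)M_tM_s$ and $D-M_t=\lambda_tDM_t$ gives

$$1-Q_{ts}=1/k_{ts},\qquad1-q\tau_t\zeta_t=1/\alpha_t.\tag{A.4}$$

So $\hat B_t=(\alpha_t-1)b_t=q\tau_t\zeta_t\alpha_tb_t$, which is the first formula of (10). The identity for $M_t-M_s$ also gives

$$\frac{\mathbb E[DM_tM_s]}{\mathbb E[M_tM_s]}=q\,\frac{\tau_t\alpha_t-\tau_s\alpha_s}{\tau_t-\tau_s}=q\alpha_t\alpha_s\Big(1+q\tau_t\tau_s\frac{\zeta_t-\zeta_s}{\tau_t-\tau_s}\Big).$$

Multiplied by $b_tb_s$, this equals $q\alpha_t\alpha_sb_tb_s+\mathcal D_{ts}$. Substituting $A_t=M_t/\tau_t-1$ in (9) now yields

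$$C_{ts}=k_{ts}\mathcal D_{ts}+(k_{ts}-1)\big(qb_tb_s(\alpha_t\alpha_s-1)+\mathbb E[\tilde\gamma^t\tilde\gamma^s]\big).$$

Since $\alpha_tb_t=\hat B_t+b_t$, this is the second formula of (10).

## Appendix B. Derivation of the AT criterion

Let $A$ be the fixed-point value of $A_t$, and let $f(x,y)=m_{\nu^\star}(x,y)/\chi^\star-x$. Then $\mathbb Ef'(\gamma^\star,y)=0$. Put

$$\rho=\mathbb E[A^2]\;\mathbb E[f'(\gamma^\star,y)^2].$$

By (A.4), $\mathbb EA^2=(\chi^\star)^2\mathrm R'/(1-(\chi^\star)^2\mathrm R')$. Also $\mathbb E[(f')^2]=\mathbb E[(m')^2]/(\chi^\star)^2-1$. So (12) reads

$$\mu=1-\eta+\eta\rho.$$

Expand $f(\hat B^\star\theta+\sqrt{C^\star}z,y)=\sum_kc_k(\theta,y)H_k(z)$ in orthonormal Hermite polynomials, and define

$$\Psi(x)=\mathbb E[A^2]\sum_{k\ge1}\mathbb E[c_k^2]\,\big(1-(1-x/C^\star)^k\big),\qquad0\le x\le C^\star.$$

This function is continuous, nondecreasing and concave, with $\Psi(0)=0$ and $\Psi'(0)=\rho$. It is strictly concave unless $f(\cdot,y)$ is almost surely affine.

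Suppose that, given $(\theta,y)$, the variables $\phi,\phi'$ are jointly Gaussian with means $\hat B^\star\theta$, variances $C^\star$ and covariance $C^\star-x$. Standard Gaussians with correlation $r$ satisfy $\mathbb E[H_k(z)H_l(z')]=\delta_{kl}r^k$. Hence

$$\tfrac12\,\mathbb E[A^2]\,\|f(\phi,y)-f(\phi',y)\|^2=\Psi(x).\tag{B.1}$$

By (5), every deterministic sequence $(a_s)$ satisfies

$$\mathbb E\,a_{S_t}=(1-\eta)\,\mathbb E\,a_{S_{t-1}}+\eta\,a_t.\tag{B.2}$$

The case $\rho=0$ is immediate, with $\mu=1-\eta$. The nodes never updated give $\|\gamma^t-\gamma^\star\|^2\ge(1-\eta)^tC^\star$, which proves (i). Moreover, $f$ does not depend on its first argument. A stationary start therefore has $\phi^t=\phi^1$ for all $t\ge1$ and $\Delta_t=(1-\eta)^tC^\star$, which proves (ii). From now on $\rho>0$, so $\Psi(x)>0$ for $x>0$.

### B.1 Proof of Theorem 3(i)

Since $p^t$ is independent of $(\phi^t,\gamma^\star)$, we have $\|\gamma^t-\gamma^\star\|^2\ge\eta\|\phi^t-\gamma^\star\|^2$. So $\phi^t\to\gamma^\star$. By (A3), $\tilde\gamma^t\to X:=f(\gamma^\star,y)$ in mean square. In the grouped version, this uses that the $\chi_{t,s}$ tend to $\chi^\star$ as $t,s\to\infty$ and are bounded away from zero, by continuity and compactness.

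Integration by parts gives $X-b\theta\perp\mathcal G$, where $b=\mathbb E[\theta X]/q$. Passing to the limit in (6) and using (7), we get

$$\mathcal O^{-1}\gamma^\star=A\,(b\sqrt D\,w+\xi),\qquad\xi=\mathcal O^{-1}(X-b\theta)\in\mathcal G'.$$

We track the parts of $\gamma^\star$ and $\xi$ not yet revealed at time $t$:

$$\epsilon_t=\operatorname{Var}(\gamma^\star\mid Z_0,\dots,Z_t),\qquad\delta_t=\operatorname{Var}(\xi\mid W_1,\dots,W_t).$$

These numbers are the squared distances to the corresponding linear spans. We have $\epsilon_0=C^\star$. Also $\epsilon_t\le\|\phi^t-\gamma^\star\|^2$, because $\phi^t$ is independent of the later $Z$'s.

*Spectral step.* The variables $\mathcal O^{-1}Z_0,\dots,\mathcal O^{-1}Z_t$ are functions of $D,w,W_1,\dots,W_t$. Hence

$$\epsilon_t\ge\mathbb E\operatorname{Var}(A\xi\mid D,w,W_1,\dots,W_t)=\mathbb E[A^2]\,\delta_t.$$

*Site step.* Let $\mathcal F_s$ be generated by $u$, $n$, all the $p^r$, and $Z_0,\dots,Z_s$. Put $Y_s=X-\mathbb E[X\mid\mathcal F_s]$. Applying (B.1) to two conditionally independent copies of $\gamma^\star$ gives $\mathbb E[A^2]\|Y_s\|^2=\Psi(\epsilon_s)$.

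Each $Y_s$ is orthogonal to every $Z_r$. For $r\le s$ this holds by conditioning. For $r>s$, both terms of $Y_s$ are orthogonal to $Z_r$. The $Y_s$ and $Z_r$ do not involve the update times, so $Y:=Y_{S_{t-1}}$ is also orthogonal to $\mathcal G$.

For $r\le t$, the variable $\mathbf 1_{\{S_{t-1}=s\}}\tilde\gamma^r$ is $\mathcal F_s$-measurable, because such a node has received no field after time $s$. So $Y\perp\tilde\gamma^1,\dots,\tilde\gamma^t$. The range of $\mathcal O$ at time $t$ is spanned by these variables and $Z_0,\dots,Z_t$, so $Y$ is orthogonal to it. For every $W$ in the span of $W_1,\dots,W_t$, it follows that

$$\|Y\|^2=\mathbb E[YX]=\mathbb E[Y\,\mathcal O(\xi-W)]\le\|Y\|\,\|\xi-W\|.$$

Therefore $\delta_t\ge\|Y\|^2=\sum_s\pi_{t-1,s}\|Y_s\|^2$.

*Conclusion.* The two steps give $\epsilon_t\ge r_t:=\mathbb E\,\Psi(\epsilon_{S_{t-1}})$. By (B.2) and monotonicity of $\Psi$,

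$$r_1=\Psi(C^\star)>0,\qquad r_{t+1}\ge(1-\eta)r_t+\eta\Psi(r_t).$$

So $0<r_t\le\epsilon_t\to0$, and $\liminf r_{t+1}/r_t\ge1-\eta+\eta\Psi'(0)=\mu$. As $r_t\to0$, this forces $\mu\le1$. The rate bound follows from $\|\gamma^t-\gamma^\star\|^2\ge\eta r_t$. ∎

### B.2 Proof of Theorem 3(ii)

Let $x_{ts}=\frac12\|\phi^t-\phi^s\|^2$. By Appendix A.2, $A_t$ and $b_t$ are constant in time, $\tilde\gamma^{t+1}=f(\phi^{S_t},y)$, and $x_{0t}=C^\star$ for $t\ge1$. From (9) and $\mathbb E[DA]^2\le q\,\mathbb E[DA^2]$,

$$\Psi(C^\star)=\mathbb E[A^2]\,\mathbb E\operatorname{Var}(\tilde\gamma^1\mid\theta,y)\le\mathbb E[A^2]\,\|\tilde\gamma^1-b_1\theta\|^2\le C^\star.$$

By induction, (9) and (B.1) show that all $x_{ts}$ lie in $[0,C^\star]$ and satisfy

$$x_{t+1,s+1}=\tfrac12\,\mathbb E[A^2]\,\|\tilde\gamma^{t+1}-\tilde\gamma^{s+1}\|^2=\mathbb E\,\Psi(x_{S_t,S_s}).\tag{B.3}$$

Since $S_t\to\infty$ almost surely, $\bar x=\limsup_{t,s\to\infty}x_{ts}$ satisfies $\bar x\le\Psi(\bar x)$. Under either hypothesis of (ii), concavity gives $\Psi(x)<x$ for $x>0$. So $\bar x=0$. Hence $\phi^t$, and with it $\gamma^t$, converges to some $\gamma^\star\in\mathcal G$.

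Let $x_t=\frac12\|\phi^t-\gamma^\star\|^2$. Sending $s\to\infty$ in (B.3) gives $x_{t+1}=\mathbb E\,\Psi(x_{S_t})$. All fields have the same second moment, so $\Delta_t=\mathbb E\,x_{S_t}$. By (B.2), for $t\ge1$,

$$x_{t+1}=(1-\eta)x_t+\eta\Psi(x_t),\qquad\Delta_t=(1-\eta)\Delta_{t-1}+\eta x_t.$$

The $x_t$ are positive and tend to zero, so $x_{t+1}/x_t\to\mu$. Finally,

$$\frac{\Delta_t}{x_t}=(1-\eta)\frac{x_{t-1}}{x_t}\cdot\frac{\Delta_{t-1}}{x_{t-1}}+\eta.$$

The coefficient tends to $(1-\eta)/\mu<1$, so $\Delta_t/x_t$ has a finite positive limit. Hence $\Delta_t/\Delta_{t-1}\to\mu$. ∎
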